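# The Cost of the Functional Relation Bias: Shortest Clauses that Pass the Marking Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional relation bias of Rouveirol's system ITOU accepts a clause only if marks, propagated through its body, confirm that some arguments determine the others. We ask how long an accepted clause has to be. We study $n$-ary concepts in which any $k$ arguments can be chosen freely and determine the rest, for fixed $k\ge 2$ and growing $n$. A single clause must cover the whole concept, using background predicates of bounded arity.

Whatever the background, an accepted clause has $\Omega(n^{\lfloor k/2\rfloor+1})$ literals. For the values of polynomials of degree less than $k$ modulo a prime between $n$ and $2n$, we build one with $O(n^{\lceil k/2\rceil+1})$ literals, all of them additions. The least cost is thus $\Theta(n^{k/2+1})$ for even $k$, whereas linear checks without existential variables are known to cost $\Theta(n^k)$. For odd $k\ge5$ a factor $n$ separates our bounds. Every integer from $k/2+1$ to $k$ is the exact exponent of some family of concepts. Finally, we determine the least order of magnitude of the number of variables, and prove that the product of the numbers of variables and literals is always $\Omega(n^k)$.

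## 1 Introduction

### 1.1 Motivations

Any two arguments of $plus(X,Y,Z)$ determine the third. ITOU [Rouveirol 92, section 6.3.2] turns such knowledge into a filter on candidate generalisations. It marks two head variables, propagates the marks through the body without looking at values, and checks that the third is reached. In the reported experiment on addition, this test left one candidate out of seventy.

The test also rejects correct clauses. A correct clause can sometimes be repaired by adding logically redundant literals that give the marks a route. We study the price of this repair: how many literals and variables does the shortest accepted definition of a concept have?

With a few constraints, one can give each constraint its own route. The question becomes substantial for the direct generalisation of $plus$, in which any $k$ of $n$ arguments determine the others. There are then $\binom nk$ sets of initial marks, and the issue is how far their routes can share literals. Without existential variables, coding theory shows that linear checks allow no saving in order of magnitude [Schwartz and Vardy 06], [Han and Siegel 07]. We show that existential variables can roughly halve the exponent, and that no background knowledge of bounded arity does better.

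Section 2 defines the test and the cost. Section 3 gives the lower bound, and section 4 the construction and the range of exponents. Section 5 treats the number of variables, and section 6 discusses related works. The proofs are in the annex.

### 1.2 Notations

Clauses are definite and flattened, so that all arguments are variables. A *background* is any collection of relations of arity at most $r$, over any domains, together with *declared constraints*. A constraint $I\to j$ of a relation says that two of its tuples which agree on the positions in $I$ also agree on position $j\notin I$. Declared constraints must be true.

A clause *covers* a tuple if giving these values to its head can be extended to a solution of its body. We write $L$ for the number of body literals and $N$ for the number of variables.

Throughout, $k\ge2$ and $r\ge3$ are fixed and $n>k$ grows. The constants in $O$, $\Omega$ and $\Theta$ depend only on $k$ and $r$. A $t$-set is a set with $t$ elements. The predicate $plus$ denotes addition modulo a prime $p$, with its three constraints.

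## 2 The marking test

### 2.1 Formalization

**Definition 1:** An *$(n,k)$-concept* is a relation $R\subseteq D^n$, with $|D|\ge2$, such that the projection $R\to D^S$ is a bijection for every $k$-set $S$ of positions. Its tuples are called *instances*.

Thus $plus$ is a $(3,2)$-concept. In coding theory, $(n,k)$-concepts are the MDS codes, linear or not.

**Algorithm 1: Marking algorithm**

```
PROCEDURE mark(C: clause with head variables X1,...,Xn,
               S: set of head positions)
    M := { Xi : i in S }
    repeat
        for all body literals and all their constraints I -> j do
            if the variables at the positions of I are all in M
            then add the variable at position j to M
        endfor
    until M is unchanged
    return M
endproc
```

**Definition 2:** A clause *certifies* an $(n,k)$-concept $R$ if it covers every instance of $R$ and, from every $k$-set $S$, Algorithm 1 marks all the head variables. The *cost* of $R$ is the least number of body literals in a certifying clause, over all backgrounds.

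Two solutions of the body that agree on the initial marks agree on every marked variable. Hence a certifying clause covers no tuple of $D^n$ outside $R$.

ITOU also applies the test to recursive clauses, by assuming the constraints for the recursive call. We do not treat that case: for $n>r$, the arity bound keeps the concept out of its own body. The background predicates may be defined in any way.

### 2.2 Example

Let $p$ be a prime and $\Lambda\subseteq\mathbb F_p$ a set of $n$ *nodes*. The *polynomial concept* on $\Lambda$ consists of the tuples $(f(a))_{a\in\Lambda}$, where $f$ is a polynomial over $\mathbb F_p$ of degree less than $k$. By interpolation it is an $(n,k)$-concept, the Reed–Solomon code.

For consecutive nodes, the table of finite differences defines this concept with $O(n)$ additions. For $k=2$ and $n=3$ the table is

$$ap(X_0,X_1,X_2)\leftarrow plus(X_0,U,X_1)\wedge plus(X_1,U,X_2).$$

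This clause is correct but is rejected, because marks on $X_0$ and $X_2$ propagate nowhere. Modulo $5$, it is repaired by adding

$$plus(X_0,E,X_2)\wedge plus(E,E,F)\wedge plus(F,E,U).$$

Every $(n,k)$-concept has cost $O(n^k)$. To see this, use the flattening predicates $nilp$ and $consp$ to build one list variable for each set of at most $k$ head variables. A binary literal leads from each list of length $k$ to a variable holding the whole instance, and $n$ binary literals lead from there to the head.

## 3 A lower bound for every background

Consider a clause that covers $R$, and choose one solution of its body for each instance. Each variable then becomes a function on $R$.

**Definition 3:** A set $T$ of positions *fixes* a function on $R$ if the function takes equal values on any two instances that agree on $T$. A *support* of the function is an inclusion-minimal set that fixes it.

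A variable with many supports can serve many routes. Small supports cannot be shared in this way, because a variable has at most one support of size at most $k/2$. On every route, some literal combines premises with supports this small into a variable with a larger support. Those premises identify more than half of the initial marks, so they are useful to few routes.

**Theorem 1:** Every $(n,k)$-concept has cost $\Omega(n^{\lfloor k/2\rfloor+1})$.

No linearity is assumed, and existential variables may range over arbitrarily large domains.

## 4 Sharing divided differences

### 4.1 Construction

Write $f=c_0+c_1Z+\dots+c_{k-1}Z^{k-1}$. A *form* is a linear function of $f$. Our clause has one variable $[\varphi]$ for each form $\varphi$ that it uses, with intended value $\varphi(f)$. Equal forms give the same variable.

For a set $T$ of nodes, define $h_j(T)$ by

$$H_T(z)=\prod_{a\in T}(1-az)^{-1}=\sum_{j\ge0}h_j(T)z^j .$$

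For $1\le t=|T|\le m\le k$ and a node $a$, put

$$\varepsilon^m_a=\sum_{i<m}c_ia^i,\qquad \delta^m_T=\sum_{i=t-1}^{m-1}c_i\,h_{i-t+1}(T).$$

These are the values and the divided differences of $f$ truncated to degree less than $m$. We call $t$ the *level* of $\delta^m_T$. At level $1$ we have $\delta^m_{\{a\}}=\varepsilon^m_a$, and at level $m$ we have $\delta^m_T=c_{m-1}$.

For distinct $a,b\notin A$, we have $H_{A\cup\{a\}}-H_{A\cup\{b\}}=(a-b)\,z\,H_{A\cup\{a,b\}}$. This gives Newton's recurrence

$$\delta^m_{A\cup\{a\}}-\delta^m_{A\cup\{b\}}=(a-b)\,\delta^m_{A\cup\{a,b\}}.\tag{1}$$

Writing (1) for all sets of nodes seems to require about $n^k$ literals. However, $\delta^m_T$ depends on $T$ only through $h_1(T),\dots,h_{m-t}(T)$. Low levels contain few sets, and high levels contain few distinct forms. For example, when $k=4$,

$$\delta^4_{\{a,b,c\}}=c_2+(a+b+c)\,c_3 ,$$

so the $\binom n3$ differences of level $3$ occupy at most $p$ variables.

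For a form $\varphi$ and a scalar $s\ne0$, let $chain(\varphi,s)$ be the usual double-and-add computation of $s\varphi$. It has at most $2\log_2p$ literals, each of the shape $plus([i\varphi],[i\varphi],[2i\varphi])$ or $plus([i\varphi],[\varphi],[(i+1)\varphi])$. It carries a mark from $[\varphi]$ to $[s\varphi]$.

**Algorithm 2: Construction algorithm**

**PROCEDURE** build($\Lambda,k,p$)

- Take the variables $[\varepsilon^k_a]$, $a\in\Lambda$, as the head. Start with an empty set of body literals.
- **for** $m=2,\dots,k$ **do**
  - **for all** $A\subseteq\Lambda$ with $|A|\le m-2$ and all distinct $a,b\in\Lambda\setminus A$, with $T=A\cup\{a,b\}$, **do**
    - add the *recurrence literal* $plus([\delta^m_{A\cup\{b\}}],[(a-b)\delta^m_T],[\delta^m_{A\cup\{a\}}])$;
    - add $chain((a-b)\delta^m_T,\,(a-b)^{-1})$.
  - **for all** nonzero $a\in\Lambda$ **do**
    - add $chain(c_{m-1},a^{m-1})$;
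    - add the *Horner literal* $plus([\varepsilon^{m-1}_a],[a^{m-1}c_{m-1}],[\varepsilon^m_a])$.
- **return** the clause.

**endproc**

**Theorem 2:** Let $p$ be a prime with $n\le p\le2n$. Every polynomial concept on $n$ nodes of $\mathbb F_p$ is certified by a clause with $O(n^{\lceil k/2\rceil+1})$ literals, all with predicate $plus$.

**Corollary:** For even $k$, these concepts have cost $\Theta(n^{k/2+1})$, and no $(n,k)$-concepts have a cost of smaller order. For $k=3$, their cost is $\Theta(n^2)$.

For even $k$, addition alone is therefore as good as any background of bounded arity. For odd $k\ge5$, we only know that the least cost lies between orders $n^{(k+1)/2}$ and $n^{(k+3)/2}$.

### 4.2 The range of exponents

All $(n,k)$-concepts satisfy the same functional constraints, but their costs differ. The saving above comes from collisions between forms, which become rarer as the modulus grows.

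**Theorem 3:** Let $e$ be an integer with $k/2+1\le e\le k$. For every $n>k$ there are a prime $p$ and a set of $n$ nodes in $\mathbb F_p$ whose polynomial concept has cost $\Theta(n^e)$. The upper bound is achieved with $plus$ alone.

## 5 Literals against variables

A learner may also limit the number of existential variables, as in the language series of CLINT [De Raedt 91]. This second resource has its own threshold, and staying close to it costs additional literals.

**Theorem 4:** There is a constant $c>0$, depending only on $k$, such that the following hold.

1. Let $\alpha$ be an integer with $1\le\alpha\le k/2-1$. If a clause with $N\le c\,n^{\alpha+1}$ certifies an $(n,k)$-concept, then $\alpha\ge k/r$ and $L=\Omega(n^{k-\alpha})$.
2. Every clause that certifies an $(n,k)$-concept has $N=\Omega(n^{\lceil k/r\rceil})$ and $N\cdot L=\Omega(n^k)$.
3. Let $p$ be a prime with $n\le p\le 2n$, and let $\alpha$ be an integer with $k/r\le\alpha\le k-1$. Over a suitable background of arity at most $r$, every polynomial concept on $n$ nodes of $\mathbb F_p$ has a certifying clause with $N=O(n^\alpha)$ and $L=O(n^{k-\alpha}+n^{\alpha+2})$.

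For these polynomial concepts, the least number of variables is thus $\Theta(n^{\lceil k/r\rceil})$, for every $k$, odd or even. For each integer $\alpha$ with $k/r\le\alpha\le k/2-1$, the shortest clauses with $O(n^\alpha)$ variables have $\Theta(n^{k-\alpha})$ literals.

As an example, take $k=12$ and ternary predicates. The minimum of order $n^4$ variables forces order $n^8$ literals. With order $n^5$ variables, order $n^7$ literals suffice, and further variables bring no improvement.

## 6 Related works

### 6.1 ITOU and GOLEM

The test is that of [Rouveirol 92], where the notion of functional relation is credited to [Puget 89]. Marking is the attribute closure of database theory [Beeri and Bernstein 79]. The determinacy restriction of GOLEM [Muggleton and Feng 92] requires propagation from the whole head to the body. ITOU requires several directions of propagation in one clause, and our question arises from that requirement. We know of no earlier bounds on the length it imposes.

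### 6.2 Stopping redundancy

The closest results are in coding theory. Read each row of a parity-check matrix as a literal in which every argument is determined by the others. Algorithm 1 is then the iterative erasure decoder. For a linear MDS code, the least number of rows that passes our test is the *stopping redundancy* of [Schwartz and Vardy 06].

They prove the lower bound $\binom n{k+1}/(n-k)$. For fixed $k$, [Han and Siegel 07] give an upper bound of the same order $n^k$, using rows of weight $k+1$. Their counting of sets that must contain a given block is the model for our Lemma 3.

These works have no existential variables. Such variables were used by [Yedidia, Chen and Fossorier 02] to make codes more suitable for iterative decoding. Theorems 1 to 4 measure what they gain for fixed $k$. The known order $n^k$ drops to $n^{k/2+1}$ for even $k$ and a small modulus, while it remains $n^k$ for suitable nodes and a large modulus.

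### 6.3 Propagation and monotone circuits

[Bessiere et al. 09] and [Gwynne and Kullmann 14] derive lower bounds for propagating encodings with auxiliary variables from monotone circuit lower bounds. Marking is also a monotone computation. Here it only has to recognise that $k$ inputs are present, which takes $O(n)$ monotone gates, so that reduction cannot give Theorem 1. We do borrow from circuit complexity the device of examining the first step that crosses a threshold.

Their propagation may depend on the values of the variables. Our lower bounds concern marking only.

### 6.4 List decoding

Many sets of nodes share their first symmetric functions. [Justesen and Høholdt 01] use this observation to produce long lists for Reed–Solomon codes, and we use it to merge variables. Lemma 5 is a list-decoding statement for random nodes, in the spirit of [Brakensiek, Gopi and Makam 23]. We prove the version we need directly.

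## 7 Conclusion

For a single clause over predicates of bounded arity, the marking test can raise the length of a definition from $O(n)$ to $\Theta(n^{k/2+1})$, with $k$ fixed and even. That length is still close to the square root of the number of constraints verified. The exponent depends on the arithmetic of the concept, and literals can be traded against variables at a rate that we have determined over a range of exponents.

The missing factor $n$ for odd $k\ge5$ remains open. So does the cost of polynomial concepts over the rationals with nodes $1,\dots,n$, where fewer divided differences coincide.

## ANNEX

### Proof of theorem 1

**Lemma 1:** Let $R$ be an $(n,k)$-concept.

(a) Two distinct supports of a function on $R$ have a union of size greater than $k$.

(b) Consider a clause covering $R$, with solutions chosen as in section 3. If a variable $V$ is marked from the $k$-set $S$, then $S$ contains exactly one support of $V$, denoted $\sigma_S(V)$. If $V$ is marked by a constraint with premises $U_1,\dots,U_d$, then $\sigma_S(V)\subseteq\bigcup_i\sigma_S(U_i)$.

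(c) If the clause certifies $R$, then $\sigma_S(X_i)=\{i\}$ for $i\in S$, and $\sigma_S(X_j)=S$ for $j\notin S$.

*Proof:* (a) Suppose that $T$ and $T'$ fix $v$ and that $|T\cup T'|\le k$. Let the instances $x,y$ agree on $T\cap T'$. Any $k$ positions can be filled freely, so some instance $w$ agrees with $x$ on $T$ and with $y$ on $T'$. Then $v(x)=v(w)=v(y)$. Hence $T\cap T'$ fixes $v$. If $T$ and $T'$ are both minimal, they are equal.

(b) The set $S$ determines the instance, so it fixes $V$ and contains a support. This support is unique by (a). Since the declared constraint is true, a set that fixes all the $U_i$ fixes $V$. The union of the $\sigma_S(U_i)$ therefore contains a support of $V$, which must be $\sigma_S(V)$.

(c) If $j\notin T$ and $|T|<k$, the positions $T\cup\{j\}$ can be filled freely. As $|D|\ge2$, the set $T$ does not fix $X_j$. Both claims follow. $\square$

**Lemma 2:** Suppose that a clause certifies $R$, and let $1\le t<k$. For every $k$-set $S$, some literal has arguments $U_1,\dots,U_d$, with $d\le r-1$, and a further argument $W$, such that

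$$|\sigma_S(U_i)|\le t\ \text{ for all } i,\qquad |\sigma_S(W)|>t,\qquad \sigma_S(W)\subseteq\bigcup_i\sigma_S(U_i).$$

*Proof:* By Lemma 1(c), the initial marks have supports of size $1$. Since $n>k$, a variable with support $S$ is eventually marked. Let $W$ be the first marked variable with $|\sigma_S(W)|>t$, and apply Lemma 1(b) to the step that marks it. $\square$

**Lemma 3:** Let $1\le t<k$. If every variable of a certifying clause has at most $\lambda$ supports of size at most $t$, then

$$L\ \ge\ \binom nk\Big/\big((\lambda+1)^r\,n^{k-t-1}\big).$$

*Proof:* For each $S$, record the literal of Lemma 2, the positions of the $U_i$, and the supports $\sigma_S(U_i)$. Each position of a literal is either unused or receives one of at most $\lambda$ supports. There are therefore at most $L(\lambda+1)^r$ records. A record exhibits at least $t+1$ elements of $S$, so it arises from at most $n^{k-t-1}$ sets $S$. $\square$

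For $t=\lfloor k/2\rfloor$, Lemma 1(a) allows $\lambda=1$. Theorem 1 follows, since $\binom nk\ge(n/k)^k$. $\square$

### Proof of theorem 2 and its corollary

**Lemma 4:** For every prime $p$ and every set of $n$ nodes in $\mathbb F_p$, the clause of Algorithm 2 certifies the polynomial concept. For each integer $e$ with $2\le e\le k$, it satisfies

$$L=O\Big(n^e+p^{k-e}n^2+\big(n^{e-1}+p^{k-e}\min(p,n^2)\big)\log p\Big).\tag{2}$$

*Proof:* **Covering.** The head variables are distinct, since $k\ge2$. Every literal expresses an identity between forms. The assignment $[\varphi]\mapsto\varphi(f)$ therefore satisfies the body, and the instance given by $f$ is covered.

**Marking.** Let $S$ be a $k$-set of nodes. Suppose that $[\varepsilon^m_a]$ is marked for all $a\in S$, for some $m\ge2$. This holds initially with $m=k$.

We show by induction on $|T|$ that $[\delta^m_T]$ is marked for all $T\subseteq S$ with $1\le|T|\le m$. Level $1$ is the hypothesis. For $T=A\cup\{a,b\}$, the recurrence literal marks $[(a-b)\delta^m_T]$, and its chain then marks $[\delta^m_T]$.

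At level $m$ this marks $[c_{m-1}]$. The chains starting from $[c_{m-1}]$ mark the middle arguments of all the Horner literals for this $m$. These literals then mark $[\varepsilon^{m-1}_a]$ for nonzero $a\in S$. For the node $0$ nothing is needed, as $\varepsilon^m_0=\varepsilon^{m-1}_0$.

Descending on $m$, we mark all of $[c_{k-1}],\dots,[c_0]$, because $\varepsilon^1_a=c_0$ for every $a$. Now use the Horner literals in the other direction, for $m=2,\dots,k$. They mark $[\varepsilon^m_a]$ for every node $a$, and so reach the whole head.

**Counting.** Fix $m$ and a level $t=|T|$ with $2\le t\le m$. There are at most $n^t$ triples $(A,a,b)$.

The form $\delta^m_T$ is determined by $H_T$ modulo $z^{m-t+1}$. This series has constant term $1$, so

$$\text{there are at most } p^{m-t} \text{ forms } \delta^m_T \text{ of level } t.\tag{3}$$

A recurrence literal is determined by $a$, $b$ and the series $H_{A\cup\{a\}}$ modulo $z^{m-t+2}$. Indeed,

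$$H_{A\cup\{b\}}=H_{A\cup\{a\}}\,\frac{1-az}{1-bz},\qquad H_T=\frac{H_{A\cup\{a\}}}{1-bz}.$$

Hence

$$\text{there are at most } \min(n^t,\ p^{m-t+1}n^2) \text{ recurrence literals of level } t.\tag{4}$$

Use the first bound for $t\le e$ and the second for $t>e$. This gives the first two terms of (2).

A chain of level $t$ is determined by $\delta^m_T$ and $a-b$. There are at most $n^{e-1}$ of them if $t<e$. By (3), there are at most $p^{k-e}\min(p,n^2)$ if $t\ge e$. Each has $O(\log p)$ literals. The Horner literals and their chains add $O(n\log p)$, which is absorbed because $e\ge2$. $\square$

For Theorem 2, take $p\le2n$ and $e=\lceil k/2\rceil+1\le k$. Then $k-e+2=\lfloor k/2\rfloor+1\le e$, so every term of (2) is $O(n^e)$. $\square$

The corollary for even $k$ follows from Theorems 1 and 2.

For $k=3$, allow the following ternary predicates:

- $U-V=sW$, for each $s\neq0$, with the constraint that $U,V$ determine $W$;
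- $W=U+sV$, for each $s$, with the constraints that $U,V$ determine $W$ and that $V,W$ determine $U$.

Each instance of (1) and each Horner step is now one literal, and the chains disappear. Level $2$ has $O(n^2)$ literals. At level $3$, the two premises are $c_1+sc_2$ and $c_1+s'c_2$, the conclusion is $c_2$, and $a-b=s-s'$. This level has at most $p^2$ literals. Thus $L=O(n^2)$, which matches Theorem 1. $\square$

### Proof of theorem 3

We use the sunflower lemma [Erdős and Rado 60]: a family of more than $s!\,(\ell-1)^s$ distinct $s$-sets contains $\ell$ sets whose pairwise intersections all equal the same set $K$. Such sets form a *sunflower* with *kernel* $K$.

**Lemma 5:** Let $1\le t<k$, and let $\gamma\ge1$ satisfy $\gamma>t/(k-t)$. There is a number $\lambda$, depending only on $k,t,\gamma$, with the following property. For every $n>k$ and every prime $p\ge n^\gamma$, some set $\Lambda$ of $n$ nodes is such that every function on its polynomial concept has at most $\lambda$ supports of size at most $t$.

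*Proof:* Identify instances with polynomials. Whether a set of nodes is a support of a function does not depend on the other nodes. We may therefore first work with all of $\mathbb F_p$ as nodes.

**Forms.** Put $\eta=k-t-t/\gamma>0$, and choose an integer $\ell\ge2$ with $\eta\ell\ge2k+1$. Fix a form $u$, a size $s$ with $1\le s\le t$, and a set $K\subseteq\mathbb F_p$ with $|K|<s$. Write $b=s-|K|$.

Let $\mathcal F$ be the family of $b$-sets $P$, disjoint from $K$, such that $K\cup P$ is a support of $u$. By Lemma 1(a), distinct members of $\mathcal F$ satisfy $|K|+2b-|P\cap P'|>k$, that is,

$$|P\cap P'|<b-(k-s).$$

If $\mathcal F$ has at least two members, then $b-(k-s)\ge1$, and each member is determined by any $b-(k-s)$ of its elements. In that case $|\mathcal F|\le p^{\,b-(k-s)}$.

Choose $\Lambda$ uniformly among the $n$-subsets of $\mathbb F_p$. Any $\ell$ disjoint members of $\mathcal F$ lie in $\Lambda$ with probability at most $(n/p)^{b\ell}$. So the expected number of sunflowers in $\Lambda$ with kernel $K$, formed by $\ell$ supports of $u$ of size $s$, is at most

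$$\big(n^b\,p^{-(k-s)}\big)^\ell\le\big(n^t\,p^{-(k-t)}\big)^\ell\le p^{-\eta\ell}\le p^{-2k-1}.$$

There are at most $kp^{2k}$ triples $(u,s,K)$, and $k<p$. Some $\Lambda$ therefore contains no such sunflower at all. By the sunflower lemma, every form has at most $\lambda_0=1+t\cdot t!\,\ell^t$ supports of size at most $t$ inside this $\Lambda$.

**Arbitrary functions.** For a function $v$, let

$$G=\{g:\ v(f+g)=v(f)\text{ for all }f\}.$$

This is an additive subgroup of the space of polynomials of degree less than $k$. As $p$ is prime, it is a subspace. It is thus the common kernel of forms $u_1,\dots,u_d$, with $d\le k$.

A set $T$ fixes $v$ exactly when every polynomial of this space vanishing on $T$ belongs to $G$. Equivalently, $T$ fixes every $u_i$.

Let $T\subseteq\Lambda$ be a support of $v$ with $|T|\le t$. It contains a support $T_i$ of each $u_i$. The union of the $T_i$ fixes $v$, so it equals $T$ by minimality. There are consequently at most $\lambda=\lambda_0^k$ such sets $T$. $\square$

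We now prove Theorem 3. The case $e=k/2+1$ is the corollary of Theorem 2. Otherwise put $t=e-1$, so that $k/2<t<k$ and $k\ge3$. Choose $\gamma$ with

$$\gamma>\frac t{k-t},\qquad \gamma\,(k-e)<e-2 .$$

If $e=k$, the second condition always holds. If $e<k$, the two conditions are compatible because $t/(k-t)<(t-1)/(k-t-1)$ is equivalent to $2t>k$. In both cases $\gamma>1$.

By Bertrand's postulate there is a prime $p$ with $n^\gamma\le p\le4n^\gamma$. Take the nodes of Lemma 5. Over any background, each variable of a certifying clause is a function on the concept, so Lemma 3 gives $L=\Omega(n^{t+1})=\Omega(n^e)$.

Conversely, $p^{k-e}n^2=O(n^{\gamma(k-e)+2})$, and this exponent is strictly less than $e$. Since $\log p=O(\log n)$, the bound (2) is $O(n^e)$. $\square$

### Proof of theorem 4

**Lemma 6:** For a function $v$ on an $(n,k)$-concept and $1\le t<k$, at most $n^{\max(t,\,k-t)}$ of the $k$-sets contain a support of $v$ of size $t$.

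*Proof:* A given $t$-set lies in at most $n^{k-t}$ of the $k$-sets. If $t\le k/2$, there is at most one support of size $t$. If $t>k/2$, Lemma 1(a) shows that two such supports share fewer than $2t-k$ elements. There are then at most $n^{2t-k}$ of them, and $n^{2t-k}\,n^{k-t}=n^t$. $\square$

**Part 1.** Put $c=1/(2k^{k+1})$. Call a $k$-set *good* if it contains no support, of any variable, whose size lies between $\alpha+1$ and $k-\alpha-1$. By Lemma 6, the number of $k$-sets that are not good is at most

$$kN\,n^{k-\alpha-1}\le kc\,n^k\le\tfrac12\binom nk .$$

Apply Lemma 2 with $t=\alpha$ to a good set $S$. The variable $W$ has $|\sigma_S(W)|>\alpha$. As $S$ is good, this forces $|\sigma_S(W)|\ge k-\alpha$.

That support is contained in a union of at most $r-1$ supports of size at most $\alpha$. Hence $(r-1)\alpha\ge k-\alpha$, which is $\alpha\ge k/r$.

Since $\alpha\le k/2$, each premise has only one support of size at most $\alpha$. The literal and the positions of its premises therefore determine at least $k-\alpha$ elements of $S$. Counting the good sets gives

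$$L\cdot2^r\,n^\alpha\ge\tfrac12\binom nk ,$$

so $L=\Omega(n^{k-\alpha})$.

**Part 2.** No two head variables can be equal, because any two positions can be filled freely. Thus $N\ge n$, which gives the first bound when $\lceil k/r\rceil=1$.

Otherwise take $\alpha=\lceil k/r\rceil-1\ge1$. We have $\alpha+1\le\lceil k/3\rceil\le k/2$ and $\alpha<k/r$. Part 1 then forces $N>c\,n^{\lceil k/r\rceil}$.

For the product, suppose first that $N>c\,n^{\lfloor k/2\rfloor}$. Theorem 1 gives $NL=\Omega(n^{2\lfloor k/2\rfloor+1})$, and this exponent is at least $k$. Otherwise, since $N>cn$, some integer $\alpha$ with $1\le\alpha\le\lfloor k/2\rfloor-1$ satisfies $c\,n^\alpha<N\le c\,n^{\alpha+1}$. Part 1 gives $NL=\Omega(n^k)$.

**Part 3.** We modify Algorithm 2 so that it skips the low levels. Use the ternary linear predicates from the case $k=3$ above, so that no chains are needed. For each $m=2,\dots,k$, put $t_m=\max(1,m-\alpha)$ and include four groups of literals.

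1. For every $A\subseteq\Lambda$ with $|A|\le\alpha$, introduce a variable $Y^m_A$. Its intended value is the list of the $\varepsilon^m_a(f)$, $a\in A$, in a fixed order of the nodes. Add $nilp(Y^m_\emptyset)$. For nonempty $A$ with first element $a$, add $consp([\varepsilon^m_a],Y^m_{A\setminus\{a\}},Y^m_A)$. In both predicates, the last argument is declared to be determined by the others.

2. Split each $t_m$-set $T$ into parts $A_1,\dots,A_{r-1}$ of size at most $\alpha$, some possibly empty. This is possible because $t_m\le k-\alpha\le(r-1)\alpha$. By (1), $\delta^m_T(f)$ is a function of the values $\varepsilon^m_a(f)$, $a\in T$. Take the graph of this function as a background predicate of arity $r$. Add one literal leading from $Y^m_{A_1},\dots,Y^m_{A_{r-1}}$ to $[\delta^m_T]$.

3. Add the instances of (1) at the levels $t$ with $t_m<t\le m$.

4. Add the Horner steps between $[\varepsilon^{m-1}_a]$, $[c_{m-1}]$ and $[\varepsilon^m_a]$, for nonzero nodes $a$.

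The intended values satisfy every literal. Suppose that $[\varepsilon^m_a]$ is marked for all $a\in S$. Groups 1 and 2 mark $[\delta^m_T]$ for every $t_m$-subset $T$ of $S$, and group 3 then reaches $[c_{m-1}]$. The descent and ascent through the Horner steps are as in Lemma 4. The clause therefore certifies the concept.

There are $O(n^\alpha)$ list variables and $O(n)$ variables $[\varepsilon^m_a]$. All the levels used satisfy $m-t\le\alpha$, so (3) gives $O(p^\alpha)$ divided differences. Hence $N=O(n^\alpha)$.

The four groups contain $O(n^\alpha)$, $O(n^{k-\alpha})$, $O(p^\alpha n^2)$ and $O(n)$ literals respectively, the third count coming from (4). With $p\le2n$, this is $L=O(n^{k-\alpha}+n^{\alpha+2})$. $\square$
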